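# Learning the Single-Linkage Threshold Is as Easy as Testing a Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Kalai showed that the threshold of single-linkage clustering can be learned from $n$ labeled problems with excess Rand loss $\sqrt{2(b+\log(1/\delta))/n}$ when numbers have $b$ bits. We prove this bound with $b=0$ for $\delta\le 1/e$. It holds for real weights and problems of unbounded size, and the learner sees only one labeled pair per problem. More precisely, for every sample size, accuracy and noise level, we determine the minimax failure probability within a factor of 4. The number of edge weights read is optimal up to a constant. We also obtain size-free bounds for the adjusted Rand index and the misclassification error. For losses that are stable under moving one point, we reduce the known $\log N$ dependence on problem size to a tight $\log\log N$. Our learners satisfy the axioms of meta-clustering as well.

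## 1. Introduction

Suppose that every problem in a repository consists of two points at the same distance, sometimes labeled "together" and sometimes "apart". Learning to cluster such problems means deciding which way a coin is biased. Now let the problems be arbitrary weighted graphs, and ask for a good single-linkage threshold. There is a continuum of candidates, and the loss on a single problem can rise and fall many times as the threshold grows. We show that in the worst case the second task is no harder than the first, apart from a factor of 4 in the probability of failure.

The task comes from the meta-unsupervised-learning framework of Garg & Kalai (2017). Their Theorem 1 gives a quasilinear-time learner whose excess Rand loss is at most
$$\sqrt{2(b+\log(1/\delta))/n}$$
with probability $1-\delta$, where $b$ is the number of bits in a number. Data-driven algorithm design has developed general tools for such questions (Gupta & Roughgarden, 2017; Balcan *et al.*, 2017). On $N$ points the loss is a step function of the threshold with at most $N$ pieces, so Lemma 2.3 of Balcan (2020) gives excess loss $O(\sqrt{(\log N+\log(1/\delta))/n})$. The best bound we know of in the literature therefore pays for $\min\{b,\log N\}$.

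We combine two familiar facts. The Rand loss is the error on a random pair, and single linkage joins a pair at its bottleneck distance (see Carlsson & Mémoli, 2010). Together they reduce the task to learning a threshold on a line. Classical results then give the right *order* of the excess loss (Devroye *et al.*, 1996, Chapter 4), and Mathiasen *et al.* (2026) give its dependence on the optimal loss up to universal constants. A constant factor in the excess loss is a constant factor in the *exponent* of the failure probability. We determine the probability itself up to a constant, which to our knowledge is new even on the line. Kontorovich & Pinelis (2019) obtain comparably precise results for the expected excess loss of the class of all functions on a finite set. Pair labels have also been used to cut one fixed hierarchy (Vitale *et al.*, 2019).

The paper makes three contributions. First, for the Rand loss we remove $b$, obtain sharp constants at every noise level, and reduce the supervision to one bit per problem (Theorem 1). No learner can read asymptotically fewer edge weights (Theorem 2).

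Next, we treat losses that are not averages over pairs, including the adjusted Rand index that Garg and Kalai use in their experiments. We also let the threshold depend on the problem. The $\log N$ term disappears for the adjusted Rand index and the misclassification error. It drops to $\log\log N$ for every stable loss, and this is tight (Theorems 3 and 4).

Finally, the rule with which Garg and Kalai circumvent the impossibility theorem of Kleinberg (2003) has no accuracy guarantee. We show that the same axioms can be met together with the optimal guarantee (Theorem 5).

## 2. Learning Preliminaries

A *problem* $(X,Y)$ is a finite graph $X=(V,E,W)$ with $|V|\ge2$ and nonnegative real weights, together with a ground-truth partition $Y$ of $V$. All partitions are allowed, including the one with a single cluster. A *clustering algorithm* is a deterministic map $h$ from graphs to partitions. For $r>0$, single linkage $C_r$ returns the connected components of the edges of weight at most $r$.

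A *learner*, possibly randomized, receives $n$ independent problems from a distribution $\mu$ and outputs a clustering algorithm. Except in Section 3.3, $\ell(Y,Z)$ is the *Rand loss*: the fraction of pairs joined by exactly one of $Y$ and $Z$. We write
$$\ell_\mu(h)=\mathrm E\,\ell(Y,h(X)),\qquad L(r)=\ell_\mu(C_r),\qquad \mathrm{opt}=\inf_{r>0}L(r).$$
The *excess loss* of $h$ is $\ell_\mu(h)-\mathrm{opt}$. Logarithms are natural unless a base is shown. Running times count arithmetic operations and comparisons.

The *bottleneck distance* of $u,v\in V$ is the minimum, over paths from $u$ to $v$, of the largest weight on the path. It is $\infty$ if there is no path. Thus $C_r$ joins $u$ and $v$ exactly when their bottleneck distance is at most $r$.

**Definition 1** (Coin error). *For $\epsilon\in(0,1)$ and $\eta\in[0,1]$, let $a=\min\{\eta,(1-\epsilon)/2\}$. Let $P_+$ give probabilities $a+\epsilon$, $a$ and $1-2a-\epsilon$ to $+1$, $-1$ and $0$. For a sum $S$ of $n$ independent draws from $P_+$, put*
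$$\beta_n(\epsilon,\eta)=\Pr[S<0]+\tfrac12\Pr[S=0].$$

This is continuous in $(\epsilon,\eta)$. For $\eta\ge1/2$, it is the error of a majority vote on $n$ tosses of a coin with heads probability $(1+\epsilon)/2$.

Let $P_-$ be the mirror image of $P_+$. We have $P_+^n(x)\le P_-^n(x)$ when $\sum_i x_i<0$, with equality when $\sum_i x_i=0$. By symmetry,
$$2\beta_n(\epsilon,\eta)=\sum_{x\in\{-1,0,1\}^n}\min\{P_+^n(x),P_-^n(x)\}.\tag{1}$$
Bounding each minimum by the geometric mean gives $(1-(\sqrt{a+\epsilon}-\sqrt a)^2)^n$. Hence
$$2\beta_n(\epsilon,\eta)\le \exp\!\big(-n(\sqrt{a+\epsilon}-\sqrt a)^2\big)\le\exp\!\Big(-\frac{n\epsilon^2}{4a+2\epsilon}\Big).\tag{2}$$

We use two published inequalities.

* (Feige, 2006, Theorem 1.) If $B$ is a sum of independent nonnegative variables, each of mean at most 1, then $\Pr[B<\mathrm EB+t]\ge\min\{t/(1+t),1/13\}$ for all $t>0$.
* (Haussler, 1995.) For $\rho\in(0,1]$ and a probability measure $\nu$ on a finite set, a set class of VC dimension at most $d$ contains an $L_1(\nu)$ cover of radius $\rho$ and size at most $e(d+1)(2e/\rho)^d$.

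We also note that for $0<\gamma\le1/2$, the Kullback–Leibler divergence between Bernoulli laws with means $(1\pm\gamma)/2$ is
$$\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2.\tag{3}$$

## 3. Meta-learning the threshold

The following lemma replaces the union bound over thresholds. It adapts the reflection argument behind Lévy's maximal inequality. The additional step is to reshape an arbitrary drift so that reflection applies.

**Lemma 1.** *Let $(J_i,\xi_i)$, $i\le n$, be independent copies of $(J,\xi)\in\{1,\dots,k\}\times\{-1,0,1\}$, and let $S_j=\sum_i\xi_i\mathbf 1[J_i\le j]$. Suppose that $\Pr[\xi=-1]\le\eta$, and that $m_j:=\mathrm E\,\xi\mathbf 1[J\le j]\ge\epsilon$ for $j=1,\dots,k$. Then*
$$\Pr\Big[\min_{1\le j\le k}S_j\le0\Big]\le2\beta_n(\epsilon,\eta).$$

*Proof.* Since $\mathrm E\xi\ge\epsilon$, the probability $a'=\Pr[\xi=-1]$ is at most $(1-\epsilon)/2$. So $a'\le a$, with $a$ as in Definition 1. We modify each copy twice, using independent auxiliary randomness.

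First, turn $+1$ into $0$ on an event of probability $m_k-\epsilon$, taking the largest values of $J$ first. That is, for some $j^*$ we change all $+1$ outcomes with $J>j^*$ and a fraction of those with $J=j^*$. This can only decrease the sums $S_j$, so it suffices to treat the new variables. Now $m_k=\epsilon$. For $j<j^*$, the mean $m_j$ is unchanged. For $j\ge j^*$, no positive mass lies beyond $j$, so $m_j\ge m_k$. Thus $m_j\ge\epsilon$ still holds for every $j$.

Second, observe that now $\Pr[\xi=0]=1-2a'-\epsilon\ge2(a-a')$. Move mass $a-a'$ from the zero outcomes to $(J,\xi)=(k+1,+1)$, and the same mass to $(k+1,-1)$. This leaves $S_1,\dots,S_k$ unchanged. Now $\xi$ has law $P_+$, and
$$\mathrm E\,\xi\mathbf 1[J>j]=\epsilon-m_j\le0\qquad(1\le j\le k).\tag{4}$$

Let $H(x)=\mathbf 1[x<0]+\frac12\mathbf 1[x=0]$. This function is nonincreasing and satisfies $H(x)+H(-x)=1$. Let $\tau$ be the first $j\le k$ with $S_j\le0$, and $\infty$ if there is none.

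Fix $j\le k$. Condition on the set $I=\{i:J_i\le j\}$ and on $(J_i,\xi_i)_{i\in I}$. These data determine $S_j$ and whether $\tau=j$. The remaining $\xi_i$ are conditionally independent, and by (4) each is at least as likely to be $-1$ as $+1$. Their sum $R$ is therefore stochastically dominated by a symmetric variable, so $H(R)$ has conditional mean at least $1/2$. On the event $\tau=j$ we have $H(S_{k+1})=H(S_j+R)\ge H(R)$. Summing over $j$ gives
$$\beta_n(\epsilon,\eta)=\mathrm EH(S_{k+1})\ge\tfrac12\Pr[\tau\le k].\qquad\square$$

### 3.1. Fitting the threshold from one pair per problem

The learner **Pair-ERM** proceeds as follows.

1. In problem $i$, draw a uniformly random pair of distinct vertices. Set $y_i=1$ if the ground truth joins them, and $y_i=0$ otherwise.
2. Compute their bottleneck distance $U_i$.
3. Output $C_{\hat r}$, where $\hat r$ minimizes $\hat L(r)=\sum_i\big|\mathbf 1[U_i\le r]-y_i\big|$ over $r>0$.

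By **ERM** we mean the deterministic learner of Garg and Kalai, which minimizes $\sum_i\ell(Y_i,C_r(X_i))$. Ties may be broken arbitrarily. Neither learner needs to know $\epsilon$, $\delta$ or $\eta$.

**Theorem 1.** *Pair-ERM runs in time $O(\sum_i(|V_i|+|E_i|)+n\log n)$. For all $n\ge1$, $\epsilon\in(0,1)$ and $\eta\in[0,1]$, the following hold.*

*(a) If $\mathrm{opt}\le\eta$, the excess loss exceeds $\epsilon$ with probability at most $4\beta_n(\epsilon,\eta)$ for Pair-ERM, and at most $52\beta_n(\epsilon,\eta)$ for ERM.*

*(b) For every learner, the supremum of this probability over all $\mu$ with $\mathrm{opt}\le\eta$ is at least $\beta_n(\epsilon,\eta)$. This holds even if the learner sees all labels and may output any clustering algorithm.*

*(c) For every $\mu$, Pair-ERM satisfies each of the following with probability at least $1-\delta$:*
$$L(\hat r)\le\mathrm{opt}+\sqrt{\frac{2\log(1/\delta)}{n}}\qquad(0<\delta\le1/e),\tag{5}$$
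$$L(\hat r)\le\mathrm{opt}+2\sqrt{\frac{\mathrm{opt}\cdot\log(2/\delta)}{n}}+\frac{\log(2/\delta)}{n}\qquad(0<\delta<1).\tag{6}$$
*ERM satisfies both with $\delta/13$ in place of $\delta$ inside the logarithms.*

*Proof.* **Running time.** A bottleneck distance can be found in linear time by the method of Camerini (1978). After checking connectivity, split the edges at the median weight. If the lighter half connects the pair, discard the heavier half. Otherwise, contract the lighter half. Drop isolated vertices and repeat until one edge is left. The number of edges halves in each round. Step 3 takes one sort and one scan.

**Part (a), Pair-ERM.** The pairs $(U_i,y_i)$ are independent copies of some $(U,y)$. By the definition of the Rand loss,
$$L(r)=\mathrm E\,\big|\mathbf 1[U\le r]-y\big|.$$
Fix $r_0>0$, and call $r$ *bad* if $L(r)>L(r_0)+\epsilon$. Let $\mathcal B$ be the event that some bad $r$ has $\hat L(r)\le\hat L(r_0)$. If $\hat r$ is bad, then $\mathcal B$ occurs. Write $\mathcal B=\mathcal B_>\cup\mathcal B_<$, according to the side of $r_0$ on which $r$ lies.

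Both $L$ and $\hat L$ are right-continuous, so a witness for either event can be taken rational. By continuity of probability along increasing unions, it suffices to prove bounds that are uniform over finite sets of bad thresholds.

Let $r_1<\dots<r_k$ be bad thresholds to the right of $r_0$. Set $(J,\xi)=(j,1-2y)$ if $r_{j-1}<U\le r_j$, and $(J,\xi)=(1,0)$ if there is no such $j$. In the notation of Lemma 1,
$$S_j=\hat L(r_j)-\hat L(r_0),\qquad m_j=L(r_j)-L(r_0)>\epsilon.$$
If $\xi=-1$, then $C_{r_0}$ errs on the sampled pair. So $\Pr[\xi=-1]\le\eta_0:=\max\{\eta,L(r_0)\}$, and the lemma gives $\Pr[\mathcal B_>]\le2\beta_n(\epsilon,\eta_0)$.

For bad thresholds $r_0>r_1>\dots>r_k$, set instead $(J,\xi)=(j,2y-1)$ when $r_j<U\le r_{j-1}$. The same argument bounds $\Pr[\mathcal B_<]$. Therefore
$$\Pr[\mathcal B]\le4\beta_n(\epsilon,\eta_0).$$
Now choose a sequence of values $r_0$ along which $L(r_0)$ decreases to $\mathrm{opt}$. The events $\{L(\hat r)>L(r_0)+\epsilon\}$ increase to the failure event, and $\eta_0\to\eta$. This gives the bound $4\beta_n(\epsilon,\eta)$.

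**Part (a), ERM.** Fix $r_0$ again, and condition on training problems for which ERM returns a bad threshold $r$. For the analysis only, sample pairs as in Pair-ERM. Then $\hat L(r)-\hat L(r_0)=\sum_iD_i$ for independent variables $D_i\in\{-1,0,1\}$, and
$$\sum_i\mathrm ED_i=\sum_i\big(\ell(Y_i,C_r(X_i))-\ell(Y_i,C_{r_0}(X_i))\big)\le0.$$
Apply Feige's inequality to the variables $(D_i+1)/2$ with $t=1/2$. With probability at least $1/13$, the integer $\sum_iD_i$ is less than 1, and then $\mathcal B$ occurs. Hence
$$\Pr[\text{ERM returns a bad threshold}]\le13\Pr[\mathcal B].\tag{7}$$
The same limit in $r_0$ completes (a).

**Part (b).** Let $X$ be two points at distance 2, and let $X'$ be two points at distance 1. Identify $+1$ with ($X$, together), $-1$ with ($X$, apart), and $0$ with ($X'$, together). Then $P_+$ and $P_-$ are distributions over problems. Both have $\mathrm{opt}=a\le\eta$, attained by $C_2$ and $C_1$ respectively.

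An algorithm that splits $X$ has excess loss at least $\epsilon$ under $P_+$. One that joins $X$ has excess loss at least $\epsilon$ under $P_-$. For any learner, the probabilities of these two mistakes sum to at least the right side of (1), so one of them is at least $\beta_n(\epsilon,\eta)$. To obtain excess loss strictly above $\epsilon$, apply this with $\epsilon'>\epsilon$ and let $\epsilon'\downarrow\epsilon$.

**Part (c).** For (5), let $\epsilon=\sqrt{2\log(1/\delta)/n}$. We may assume $\epsilon<1$. Fix $r_0$ and put $p=\Pr[U>r_0]$. We claim that $\Pr[\mathcal B_>]\le p\delta$. This is trivial if no bad threshold lies to the right of $r_0$.

Otherwise, the variable $\xi$ constructed above has $\Pr[\xi\ne0]\le p$ and $\mathrm E\xi\ge\epsilon$. So $\Pr[\xi=-1]\le(p-\epsilon)/2$. Lemma 1 with $\eta=(p-\epsilon)/2$, followed by (2), gives
$$\Pr[\mathcal B_>]\le e^{-n\epsilon^2/(2p)}=\delta^{1/p}\le\delta\, e^{1-1/p}\le p\delta.$$
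Here we used $\delta\le1/e$ and $e^{x-1}\ge x$. Likewise $\Pr[\mathcal B_<]\le(1-p)\delta$. Thus $\Pr[\mathcal B]\le\delta$, and the limit in $r_0$ gives (5).

For (6), take $\eta=\mathrm{opt}$, $s=\sqrt{\log(2/\delta)/n}$ and $\epsilon=2s\sqrt\eta+s^2$. Again we may assume $\epsilon<1$. Since $a\le\eta$,
$$\sqrt{a+\epsilon}-\sqrt a\ge\sqrt{\eta+\epsilon}-\sqrt\eta=s.$$
By (2), $4\beta_n(\epsilon,\eta)\le2e^{-ns^2}=\delta$. The statements for ERM follow in the same way using (7). □

The constants cannot be improved. For a standard normal $G$, the central limit theorem gives $\beta_n(x/\sqrt n,1)\to\Pr[G>x]$, which is $e^{-(1+o(1))x^2/2}$ for large $x$. By (b), no learner satisfies (5) for all $n$ and $\delta$ with a smaller constant in place of 2. Similarly, $\beta_n(x/\sqrt n,\eta)\to\Pr[G>x/\sqrt{2\eta}]$ for $0<\eta<1/2$, and $\beta_n(\epsilon,0)=(1-\epsilon)^n/2$. So the coefficients 2 and 1 of the two error terms in (6) are optimal too.

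The statistical upper bounds use only that each pair is joined from some height onward. They therefore apply equally to cutting the dendrogram of any fixed hierarchical clustering method.

### 3.2. Reading the edge weights

With $n=\lceil2\log(1/\delta)/\epsilon^2\rceil$ problems on $N$ points, Pair-ERM reads $O(N^2\log(1/\delta)/\epsilon^2)$ weights. Since it ignores almost all labels, one might hope to ignore almost all weights too. To examine this, give the learner an unlimited supply of independent problems with free access to their ground truths, and charge it only for the weights it reads. It may choose these adaptively, and must halt almost surely.

**Theorem 2.** *Let $N$ be even, $\epsilon\le1/16$ and $\delta\le1/4$. Suppose that a learner has excess loss at most $\epsilon$ with probability at least $1-\delta$, for every distribution over $N$-point metrics with distances in $\{4,5,6,7\}$. Then, for some such distribution, it reads at least $N^2\log(1/\delta)/(6144\,\epsilon^2)$ weights in expectation.*

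*Proof.* Split $V$ into equal halves $V_1,V_2$, with weight 4 inside each half. Among the $M=N^2/4$ cross edges, choose a *hidden edge* uniformly at random, and give the others weight 7. Independently, let $Y$ be $\{V\}$ or $\{V_1,V_2\}$ with equal probability.

Put $\gamma=8\epsilon$. Under $\mu_\theta$, for $\theta=\pm1$, the hidden edge has weight 5 with probability $(1+\theta\gamma)/2$ if $Y=\{V\}$, and with probability $(1-\theta\gamma)/2$ otherwise. In the remaining cases it has weight 6. All these graphs are metrics.

For an algorithm $h$ and $w\in\{5,6\}$, let $x_w$ be the mean fraction of cross pairs that $h$ joins when the hidden weight is $w$. Let $t=x_5-x_6$, which does not depend on $\theta$. Cross pairs form a fraction $\rho>1/2$ of all pairs. Counting errors on them alone gives
$$\ell_{\mu_\theta}(h)\ge\rho(1-\theta\gamma t)/2.$$
Under $\mu_+$ we have $L(5)=\rho(1-\gamma)/2$, and under $\mu_-$ we have $L(4)=\rho/2$. So the excess loss is at least $\rho\gamma/4>\epsilon$ if $\theta=+1$ and $t\le1/2$, or if $\theta=-1$ and $t>1/2$. The learner therefore yields a test for $\theta$ with error at most $\delta$ under each hypothesis.

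Let $F$ be the number of hidden edges read. The ground truths, the hidden locations and the learner's random bits have the same joint law under both hypotheses. Given these, the hidden weights are independent bits, each with divergence at most $3\gamma^2$ by (3). The chain rule and data processing, as in Lemma 1 of Kaufmann *et al.* (2016), give
$$3\gamma^2\,\mathrm E_{\mu_+}F\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta.$$

Now fix one problem, and condition on everything except the location of its hidden edge. Let $e_1,\dots,e_k$, with $k\le M$, be the distinct cross edges of this problem that the learner would read, in order, if each returned 7. The hidden edge is found with probability $k/M$. The edge $e_j$ is read with probability at least $(M-j+1)/M$, and these numbers sum to at least $k/2$. Averaging and summing over problems, the expected number of reads is at least $(M/2)\,\mathrm E_{\mu_+}F$. Substituting $M=N^2/4$ and $\gamma=8\epsilon$ proves the theorem. □

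### 3.3. Other losses and problem-dependent thresholds

Now let $\ell$ be any loss with values in $[0,1]$. The *profile* of a problem is the right-continuous step function $r\mapsto\ell(Y,C_r(X))$. For $A\ge1$, call it *$A$-regular* if, for every $\gamma\in(0,1]$, the half-line $(0,\infty)$ can be cut into at most $A/\gamma^3$ intervals, on each of which any two values of the profile differ by at most $\gamma$. Each cut point belongs to the interval on its right.

We consider three kinds of loss.

* The *adjusted Rand loss* is $(1-\mathrm{ARI})/2$. Let $p$, $q$ and $c$ be the fractions of pairs joined by $Y$, by $Z$ and by both. Then $\mathrm{ARI}=2(c-pq)/(p+q-2pq)\in[-1,1]$, read as 1 if the denominator vanishes (Hubert & Arabie, 1985).
* The *misclassification error* is $1-m$. Here $m$ is the maximum of $|V|^{-1}\sum_{(R,B)}|R\cap B|$ over matchings between classes $R\in Y$ and clusters $B\in Z$.
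* A loss is *$\kappa$-stable* if moving one point of $Z$ to another cluster, possibly a new one, changes it by at most $\kappa/|V|$.

**Lemma 2.** *Every profile is 2-regular for the Rand loss, 4-regular for the adjusted Rand loss, 15-regular for the misclassification error, and $(1+\kappa\log_2|V|)$-regular for a $\kappa$-stable loss.*

*Proof.* A profile of total variation at most $v$ is $(1+v)$-regular. Indeed, cutting whenever the accumulated variation passes a multiple of $\gamma$ leaves at most $1+v/\gamma$ intervals. For the Rand loss, each pair changes status at most once, so $v\le1$.

For a stable loss, perform each merge by moving the points of the smaller cluster one at a time. A point's cluster at least doubles at each merge in which it moves. So $v\le\kappa\log_2|V|$.

For the adjusted Rand loss with $0<p<1$, write $\mathrm{ARI}/2=w(x-y)$, where
$$x=\frac cp,\qquad y=\frac{q-c}{1-p},\qquad w=\frac{p(1-p)}{p(1-q)+(1-p)q}.$$
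The quantities $x$, $y$ and $q$ are nondecreasing in $r$ and lie in $[0,1]$. The denominator of $w$ is affine in $q$ and at least $\min\{p,1-p\}$, so $w$ is monotone and lies in $[0,1]$. Hence $v\le3$. If $p\in\{0,1\}$, then ARI is the indicator of the interval on which $C_r(X)=Y$, and $v\le1$.

For the misclassification error, let $N=|V|$ and define the nondecreasing potential
$$\Phi(r)=\frac1N\sum_{R\in Y}\ \sum_{B\in C_r(X)}\frac{|R\cap B|^2}{|R|}\in[0,1].$$
We claim that
$$m(r')-m(r)\le\sqrt{\Phi(r')-\Phi(r)}\qquad(r<r').\tag{8}$$
Take an optimal matching at $r'$. Suppose it matches $R$ to a cluster $B'$, with overlap $w_R$. Among the clusters at $r$ that lie inside $B'$, match $R$ to one of largest overlap, say $a_R$. This is a valid matching at $r$, since the clusters $B'$ are disjoint. Thus $N(m(r')-m(r))\le\sum_R(w_R-a_R)$.

The squared overlaps of $R$ with the clusters inside $B'$ sum to at most $a_Rw_R$. Also $w_R^2-a_Rw_R\ge(w_R-a_R)^2$. All other contributions to $\Phi$ are nondecreasing. By Cauchy–Schwarz,
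$$\Big(\sum_R(w_R-a_R)\Big)^2\le N\sum_R\frac{(w_R-a_R)^2}{|R|}\le N^2\big(\Phi(r')-\Phi(r)\big),$$
which proves (8).

Cut the half-line into at most $5/\gamma^2$ intervals on which $\Phi$ varies by at most $\gamma^2/4$. Within each, (8) keeps $m$ within $\gamma/2$ above its running minimum. That minimum is monotone, so at most $3/\gamma$ subintervals make it vary by at most $\gamma/2$. This gives at most $15/\gamma^3$ intervals in all. □

Let $\mathcal G$ be a class of functions from graphs to positive thresholds, and put $C_g(X)=C_{g(X)}(X)$. The *pseudo-dimension* of $\mathcal G$ is the VC dimension of the sets $\{(X,t):t\le g(X)\}$. Constant functions have pseudo-dimension 1. We take $\mathcal G$ countable to avoid questions of measurability. For constant thresholds, restricting to rationals loses nothing.

Balcan, Sandholm & Vitercik (2020) derive generalization bounds by uniformly approximating profiles with simpler functions. The next proof uses that idea at all scales at once.

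**Theorem 3.** *Suppose that profiles are $A$-regular $\mu$-almost surely, and that $\mathcal G$ has pseudo-dimension at most $d$, where $d\ge1$. With probability at least $1-\delta$, every empirical loss minimizer $\hat g\in\mathcal G$ satisfies*
$$\ell_\mu(C_{\hat g})\le\inf_{g\in\mathcal G}\ell_\mu(C_g)+K\sqrt{\frac{d\log(2A)}{n}}+\sqrt{\frac{2\log(1/\delta)}{n}},$$
*where $K$ is a universal constant. The middle term is $O(\sqrt{d/n})$ for the Rand, adjusted Rand and misclassification losses. For a $\kappa$-stable loss with fixed $\kappa$, on at most $N\ge4$ points, it is $O(\sqrt{d\log\log N/n})$.*

*Proof.* Write $f_g(X,Y)=\ell(Y,C_g(X))$. Fix the sample and $\gamma\in(0,1]$, and let $k=\lfloor A/\gamma^3\rfloor$. List the cut points of problem $i$ as $t_{i1},\dots,t_{ik}$, padding the list arbitrarily. Apply Haussler's bound to the uniform measure on the $nk$ pairs $(X_i,t_{ij})$, with $\rho=\gamma^2/k$. The resulting cover has log-size $O(d\log(2A/\gamma))$.

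Suppose $g$ and $g'$ are within $\rho$ of each other in this sense. Then $g(X_i)$ and $g'(X_i)$ lie in different intervals for at most $\rho nk=\gamma^2n$ problems. On all other problems, their losses differ by at most $\gamma$. The empirical $L_2$ distance between $f_g$ and $f_{g'}$ is therefore at most $\sqrt2\gamma$.

By Dudley's entropy integral, the Rademacher complexity of $\{f_g\}$ is
$$O\Big(\int_0^1\sqrt{d\log(2A/\gamma)/n}\;d\gamma\Big)=O\big(\sqrt{d\log(2A)/n}\big).$$
Let $\hat{\mathrm E}$ denote the sample average. The excess loss of $C_{\hat g}$ over the class is at most $\Psi=\sup_{g,g'}(\mathrm E-\hat{\mathrm E})(f_g-f_{g'})$. Symmetrization bounds $\mathrm E\Psi$ by four times the Rademacher complexity. Replacing one problem changes $\Psi$ by at most $2/n$, so McDiarmid's inequality gives $\Pr[\Psi>\mathrm E\Psi+t]\le e^{-nt^2/2}$. The special cases follow from Lemma 2. □

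Stability alone cannot remove the dependence on $N$.

**Theorem 4.** *There is a 7-stable loss, invariant under renaming points, with the following property. For all $d,n\ge1$ and $N\ge4$, there is a class $\mathcal G$ of pseudo-dimension $d$ such that every learner has expected loss at least*
$$\inf_{g\in\mathcal G}\ell_\mu(C_g)+\frac1{12}\min\Big\{1,\sqrt{d\lfloor\log_2\log_2N\rfloor/n}\Big\}$$
*for some $\mu$ on problems with at most $N$ points. For $d=1$, the class consists of constant thresholds.*

*Proof.* Define
$$\psi(Z)=\frac1{|V|}\sum_{B\in Z}|B|\sin^2\!\Big(\frac\pi2\log_2|B|\Big)\in[0,1],\qquad \ell(Y,Z)=|\psi(Y)-\psi(Z)|.$$
The derivative of $s\sin^2(\frac\pi2\log_2s)$ is at most $1+\pi/(2\log2)<3.5$ in absolute value. Moving a point changes two cluster sizes by one, so $\ell$ is 7-stable.

Let $m=\lfloor\log_2\log_2N\rfloor$, and take $2^{2^m}\le N$ ordered points. Let $Z_k$ be their partition into consecutive blocks of size $2^k$, so that $\psi(Z_k)=k\bmod2$. For $0\le j<m$, let $X_j$ give weight $2^jk$ to each pair that is first joined in $Z_k$. For an integer $0\le t<2^m$,
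$$C_{t+1/2}(X_j)=Z_{\lfloor t/2^j\rfloor}.$$
So $\psi(C_{t+1/2}(X_j))$ is bit $j$ of $t$.

Make $d$ copies of this family on different vertex sets. Partition all graphs into $d$ groups, each containing one copy. Let $\mathcal G$ consist of the positive rational-valued functions that are constant on each group. It has pseudo-dimension $d$. On our $D=dm$ graphs, the values $\psi(C_g(X))$ realize every pattern $\sigma\in\{0,1\}^D$.

Put $\gamma=\frac12\min\{1,\sqrt{D/n}\}$. Under $\mu_\sigma$, draw one of the $D$ graphs $X$ uniformly. Label it $Z_{\sigma_X}$ with probability $(1+\gamma)/2$, and $Z_{1-\sigma_X}$ otherwise. An algorithm $h$ then has loss
$$\frac{1-\gamma}2+\frac\gamma D\sum_X|\psi(h(X))-\sigma_X|,$$
and some $C_g$ attains $(1-\gamma)/2$.

We finish with Assouad's argument. If $\sigma$ and $\sigma'$ differ only at $X$, the divergence between their sample laws is at most $3n\gamma^2/D\le3/4$ by (3). By Pinsker's inequality, their total variation distance is less than $2/3$. Hence the two corresponding expectations of $|\psi(h(X))-\sigma_X|$, where $h$ is the learner's output, sum to at least $1/3$. Averaging over $X$ and $\sigma$ gives expected excess loss at least $\gamma/6$. □

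## 4. The possibility of optimal meta-clustering

In this section, graphs are complete and have positive weights, so a graph is a distance function $W$. Kleinberg (2003) proved that no clustering algorithm is invariant under scaling and also has both of the following properties.

**Richness.** Every partition of every finite set is the output on some $W$.

**Consistency.** The output is unchanged when distances within its clusters decrease and distances between its clusters increase.

Garg and Kalai replaced invariance under scaling by a condition on the learner. Related axioms were studied by Jiang & Verma (2019).

**Meta-Scale-Invariance.** Suppose the learner outputs $h$ on a training set, and $h'$ after all training distances are multiplied by $\alpha>0$. Then $h'(\alpha W)=h(W)$ for all $W$.

Their Theorem 2 meets these three axioms by taking as threshold the smallest training distance between different true clusters. That rule is not an agnostic learner. Suppose 1% of the problems are two points at distance 1 labeled apart, and the rest are two points at distance 2 labeled together. Once a rare problem appears, the rule has loss at least $0.99$, whereas $C_2$ has loss $0.01$. The axioms do not force such behavior.

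**Theorem 5.** *Ties can be broken so that ERM satisfies Meta-Scale-Invariance and always outputs a rich and consistent algorithm. The same holds for Pair-ERM, for every outcome of its random choice of pairs. Thus the axioms are compatible with all the guarantees of Theorem 1.*

*Proof.* Take as candidates the bottleneck distances of the pairs that the learner uses, together with half the smallest of them. For ERM these are all the pairs in the training problems. The candidates are positive and finite, and they realize every value of the empirical loss. Choose the smallest minimizing candidate $\hat r$.

Scaling the training distances by $\alpha$ scales every candidate by $\alpha$ and preserves its empirical loss. The output becomes $C_{\alpha\hat r}$, and $C_{\alpha\hat r}(\alpha W)=C_{\hat r}(W)$.

Richness and Consistency of $C_{\hat r}$ were observed by Kleinberg. To obtain a given partition, use distance $\hat r$ within its clusters and $2\hat r$ between them. For Consistency, the allowed changes keep every edge of weight at most $\hat r$ inside a cluster, and create no such edge between clusters. □

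## 5. Conclusion

The cost of learning a single-linkage threshold under the Rand loss depends neither on numerical precision nor on problem size. Its minimax failure probability lies between $\beta_n$ and $4\beta_n$, and one labeled pair per problem attains the upper bound. Size independence extends to the adjusted Rand index and the misclassification error, while the worst stable loss costs $\Theta(\log\log N)$.

We have not determined the exact factor between 1 and 4. The loss in Theorem 4 was built for the lower bound, and we do not know whether a stable loss in common use needs the $\log\log N$ term.
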